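# Optimal Sub-sampling by Random Thresholds on the Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling records in proportion to their influence is known to be asymptotically optimal among Poisson designs with inverse probability weights. We find the optimal variance when the estimator is unrestricted and the design may be adaptive, multi-pass or order-based. It is strictly smaller unless all the influence-based probabilities are clipped. A Poisson sample with a plug-in estimator attains it, and no pilot estimate needs to be assumed. For a scalar target and a vanishing sampling fraction, we solve the design problem explicitly for every distribution of the influence. The solution compares each record with a random threshold, and its inclusion probabilities come from an isotonic regression. For a median, it halves the variance of influence sampling.

## 1 Introduction

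When a dataset is too large to work with, the usual remedy is to keep only part of it. A uniform sample is easy to draw, but it spends much of the budget on records that barely affect the answer.

Ting and Brochu [1] showed how to do better for a general functional with influence function $\psi$. To keep about $m$ of $n$ records, with $m/n\to c>0$, they select records independently with probability proportional to $|\psi|$, clipped to an interval $[\alpha,1]$. Each selected record is weighted by its inverse probability. Their theorem assumes Hadamard differentiability over a Donsker class and a uniformly consistent pilot estimate of $\psi$. It concludes that no other probabilities with the same size and clipping give a smaller asymptotic variance.

That comparison fixes the estimator, and the estimator ignores a source of information. The random number that caused a record to be discarded is known, so the record is in effect censored. By choosing the design, we also choose the censoring.

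We solve the resulting joint problem of design and estimation. Theorem 1 gives the optimal variance for every sampling fraction and level of regularization, and a procedure that attains it whenever the regularization is positive. The lower bound covers all estimators and all designs that judge the discarded records one at a time. The pilot assumption is removed. The Donsker assumption is needed only if the estimator must be a plug-in.

Theorem 2 makes the solution explicit for scalar targets. For example, let $\psi$ have a log-concave or symmetric unimodal density, with distribution function $F$, and put $M=\max(F,1-F)$. With $m/n\to0$ and no regularization, the variance on the $\sqrt m$ scale falls from $(E|\psi|)^2$ to
$$\left(\int M(z)\log\frac1{M(z)}\,dz\right)^2 .$$

### 1.1 Related work

Optimal probabilities for inverse probability weighting are derived in [1, 2, 3]. Recently, Wang and Xi [4] reduced the relative cost of learning these probabilities from order $m^{-1/2}$ to $m^{-2/3}$. Their benchmark is the oracle design with inverse probability weights, which we improve at first order.

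Better estimators for a given design include empirical likelihood weighting [5] and, under a parametric model, the sampled conditional likelihood [6]. Kolossov, Montanari and Tandon [7] show that unbiased weighting can be suboptimal when records are selected without their labels. Efficiency bounds are known for non-informative surveys [8] and sequential treatment assignment [9]. Here selection depends on the whole record, no model is assumed, and design and estimator are optimized together.

Stratification on the full data [10] and full-data one-step corrections [11] aggregate information across discarded records. They lie outside our class of procedures, as they lie outside that of [1], and they can have smaller variance.

Several of our ingredients are borrowed. Cohen and Kaplan [12] showed that known sampling seeds make unsampled items informative. Our estimator is an augmented weighting estimator [13] followed by calibration [14]. The idea of recovering an influence function from an asymptotically linear estimator is due to Klaassen [15]. The lower bound combines the van Trees argument [16] with the rectangle property of communication protocols, and the duality follows classical optimal design [17]. The isometry in the proof of Theorem 2 is that of Efron and Johnstone [18]. The integral above is a two-sided form of cumulative entropy [19].

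## 2 Influence functions and the information in a sample

Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $\phi(P)\in\mathbb R^d$ be the target. Throughout, $m\le n$, $m\to\infty$ and $m/n\to c\in[0,1]$. We write $Pf=\int f\,dP$, and $L_0^2$ for the square integrable $\mathbb R^d$-valued functions of mean zero. We use $1/0=\infty$ and $\infty\cdot0=0/0=0$.

A bounded $h\in L^2_0$ defines local alternatives
$$Q_t=(1+m^{-1/2}\langle t,h\rangle)P,\qquad t\in\mathbb R^d .$$
Our basic assumption is asymptotic linearity.

**(A)** There are $\psi\in L_0^2$ and symmetric statistics $\hat\theta_k$ such that
$$\hat\theta_k(X_1,\dots,X_k)=\phi(P)+\frac1k\sum_{i\le k}\psi(X_i)+o_P(k^{-1/2}).$$
For each bounded $h$, $\phi(Q_t)=\phi(P)+Q_t\psi+o(m^{-1/2})$ uniformly over bounded $t$.

The differentiability assumption of [1] is used in the following tangential form.

**(H)** There are $\psi\in L^2_0$ and a $P$-Donsker class $\mathcal F$ such that
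$$\phi(P_j)=\phi(P)+P_j\psi+o(\epsilon_j)$$
whenever $\epsilon_j\downarrow0$ and $(P_j-P)/\epsilon_j$ converges in $\ell^\infty(\mathcal F)$ to a limit that is uniformly continuous in the standard deviation semimetric. The $P_j$ are probability measures with finite support or bounded $P$-density.

By the functional delta method, (H) implies (A) with $\hat\theta_k$ the plug-in estimator. All statistics and selection rules are assumed measurable.

### 2.1 Information in one decision

A *rule* $\pi$ keeps a record $x$ with probability $\pi(x)$. In direction $h\in L^2_0$, a kept record has score $h(x)$ and a discarded record has score
$$a_\pi(h)=\frac{P((1-\pi)h)}{P(1-\pi)} .$$
The information in the outcome is therefore
$$I_\pi(h)=P(\pi|h|^2)+P(1-\pi)\,|a_\pi(h)|^2 .$$

### 2.2 Record-wise designs

A design chooses a set $S\subset\{1,\dots,n\}$ as a function of the data and an independent seed $\omega$. An estimator may be any function of $\omega$, $S$ and the kept records. Write $Z_i=1\{i\in S\}$.

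Let $C_i$ be the set of values for which record $i$ would be discarded, with the seed and the other records held fixed. The design is **record-wise** if replacing the discarded records by new values $x_i'$ leaves $S$ unchanged exactly when $x'_i\in C_i$ for all $i\notin S$.

The Poisson designs compared in [1] are record-wise. So is any procedure that repeatedly tests a record, keeps it if it passes, and chooses the next test from the seed, the earlier outcomes and the kept records. Any number of passes is allowed, and $C_i$ is the set of values that fail every test given to record $i$. Keeping the records with the largest random priorities, or with the most extreme coordinates, is also record-wise.

A design has *size $m$* if $E_{Q_t}|S|\le(1+o(1))m$, uniformly over bounded $t$, for each bounded $h$. For $\beta\in[0,1)$, it is *$\beta$-regularized* if the seed contains independent Bernoulli$(\beta m/n)$ coins $B_i$ such that $B_i=1$ forces $i\in S$. The floor $\alpha$ of [1] corresponds to $\beta=\alpha/c$. Put
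$$\rho_n=n/m-\beta,\qquad \rho=1/c-\beta .$$

## 3 Sampling design and estimation from samples

A complete procedure needs an estimator, a design and an estimate of the influence. We describe them in that order.

### 3.1 Estimation from samples

Let $\beta>0$. Suppose the first $k$ records are kept and give an estimate $g$ of $\psi$.

A *scheme* $\sigma$ is a finite list of masses $\nu_j>0$, functions $p_j:\mathbb R^d\to[0,1]$ and vectors $a_j\in\mathbb R^d$, for $j\ge1$. Define
$$q_\sigma(z)=\beta+\sum_j\nu_jp_j(z),\qquad f_\sigma(z)=\frac{z-\sum_j\nu_j(1-p_j(z))a_j}{q_\sigma(z)},$$
$$v_\sigma(z)=q_\sigma(z)|f_\sigma(z)|^2+\sum_j\nu_j(1-p_j(z))|a_j|^2 .$$

The scheme can be run when $\sum\nu_j\le\rho_n$. Each record $i>k$ receives an independent label $W_i$, equal to $j$ with probability $\nu_j/\rho_n$ and to $0$ otherwise. Set $p_0=0$ and $a_0=0$. The record is kept if $B_i=1$, and otherwise with probability $p_{W_i}(g(X_i))$. Given the pilot, this is a Poisson design with inclusion probabilities
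$$(m/n)\,q_\sigma(g(X_i))\in[\beta m/n,\,1].$$

Let $Y_i=f_\sigma(g(X_i))$ if the record is kept, and $Y_i=a_{W_i}$ if it is discarded. Given the pilot,
$$E[Y_i\mid X_i]=\frac mn\,g(X_i),\qquad E[|Y_i|^2\mid X_i]=\frac mn\,v_\sigma(g(X_i)).\tag{1}$$
With $m'=(n-k)m/n$, the statistic $\bar g=\sum_{i>k}Y_i/m'$ is thus unbiased for the mean of $g$.

Let $\mathbb P^\circ$ be the empirical distribution of the records with $i>k$ and $B_i=1$. Let $\hat\theta^\circ$ be the estimator in (A) computed from these records. Our first estimator is
$$\tilde\theta=\hat\theta^\circ-\mathbb P^\circ g+\bar g .\tag{2}$$

For a plug-in version, let $\bar{\mathbb P}$ put normalized inverse probability weights on the kept records with $i>k$. Set $b=g/(1+|g|)$ and
$$\hat{\mathbb P}=(1+\langle\gamma,b-\bar{\mathbb P}b\rangle)\,\bar{\mathbb P},\qquad \gamma=\big(\bar{\mathbb P}[g(b-\bar{\mathbb P}b)^T]\big)^{-1}(\bar g-\bar{\mathbb P}g).\tag{3}$$
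This choice gives $\hat{\mathbb P}g=\bar g$. We reset $\gamma$ to $0$ if it is undefined or $|\gamma|>1/2$, so that $\hat{\mathbb P}$ is a probability measure. The second estimator is $\phi(\hat{\mathbb P})$. Both estimators may be defined arbitrarily on empty samples.

### 3.2 Optimal design

On the $\sqrt m$ scale, the variance obtained in [1] is
$$V_{\rm IF}(c,\beta)=\inf\{P(|\psi|^2/q):\ \beta\le q\le1/c,\ Pq=1\}.\tag{4}$$
To describe the unrestricted optimum, define
$$D_\lambda(h)=\sup_{a\in\mathbb R^d}\big\{P(|h-a|^2-\lambda)_+-|a|^2\big\},$$
$$J(h)=\beta P|h|^2+\inf_{\lambda\ge0}\{(1-\beta)\lambda+\rho D_\lambda(h)\},$$
$$V(c,\beta)=\sup_{h\in L_0^2}\{2P\langle\psi,h\rangle-J(h)\}.\tag{5}$$
As Lemma 1 shows, $J(h)$ is the most information in direction $h$ that a mixture of rules can obtain per kept record.

For scalar $\psi$ and $c=\beta=0$, problem (5) can be solved. Let $y$ be the quantile function of $\psi$. For a center $\xi\in\mathbb R$, form the two tails
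$$y_+(u)=(y(u)-\xi)_+,\qquad y_-(u)=(\xi-y(1-u))_+ .$$
Define the operator
$$Tf(u)=f(u)-\frac1u\int_0^uf .$$
Let $w_\pm\ge0$ be such that $w_\pm^2$ is the isotonic regression of $(Ty_\pm)^2$. That is, $w_\pm^2$ is the derivative of the greatest convex minorant of $u\mapsto\int_0^u(Ty_\pm)^2$. Put
$$K(\xi)=\int_0^1(w_++w_-),\qquad \kappa=\inf_\xi K(\xi).\tag{6}$$

The optimal variance is $\kappa^2$. At a minimizing $\xi$, a record whose influence has quantile rank $u$ receives the size $w_+(u)+w_-(1-u)$, in place of $|\psi|$.

These sizes are realized by random thresholds. The rule "keep if $u>v$" is used with probability $(m/n)\,dw_+(v)/\kappa$. The rule "keep if $u<1-v$" is used with probability $(m/n)\,dw_-(v)/\kappa$. Otherwise the record is discarded. If $w_\pm$ are unbounded, this describes the limiting design as $m/n\to0$.

### 3.3 Regularization

The uniform component keeps the weights bounded and controls the nonlinear part of $\phi$. Its cost, derived in Appendix A.1, satisfies
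$$V(c,0)\le V(c,\beta)\le\frac{V(c,0)}{1-\beta}.\tag{7}$$
The unregularized optimum can therefore be approached within any prescribed factor.

### 3.4 Influence function estimation

Let $\ell=\lceil\log m\rceil$, $r=\lceil\sqrt m\rceil$ and $k=r(\ell+2)$, so that $k=o(m)$.

The first $r$ records give $\theta_0=\hat\theta_r$. The next $r\ell$ records form blocks $(X_{j1},\dots,X_{j\ell})$, $j\le r$. Working one coordinate at a time, put $\chi=\arctan$ and $U=\sqrt\ell(\hat\theta_\ell-\theta_0)$, and define
$$g_0(x)=\sqrt\ell\ \frac{\sum_j\{\chi(U(x,X_{j2},\dots,X_{j\ell}))-\chi(U(X_{j1},\dots,X_{j\ell}))\}}{\sum_j\chi'(U(X_{j1},\dots,X_{j\ell}))}.$$
Let $g$ be $g_0$ clipped to $[-\ell,\ell]^d$. This uses only evaluations of the estimator.

The last $r$ pilot records select the scheme. Fix a countable set $\mathcal C$ that is dense, under locally uniform convergence, in the continuous functions $\mathbb R^d\to[0,1]$. List all schemes with $p_j\in\mathcal C$ and rational $\nu_j,a_j$, starting with the empty scheme. A scheme is *eligible* if:

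- it is among the first $\ell$ on the list;
- $\sum\nu_j\le\rho_n$;
- all $|a_j|$, and the functions $q_\sigma,|f_\sigma|,v_\sigma$ on $[-\ell,\ell]^d$, are at most $\ell^3$.

Choose an eligible scheme that minimizes the average of $v_\sigma(g)$ over these $r$ records, subject to the average of $q_\sigma(g)$ being at most $1$. The empty scheme qualifies for large $m$. No step depends on $P$.

## 4 Examples

We give two examples with $\beta=0$. Both follow from Theorem 2 below.

### 4.1 Means and least squares coefficients

Suppose that $F$ is continuous and $M=\max(F,1-F)$ is log-concave on each side of a median $\xi$. This holds for log-concave densities and for symmetric unimodal densities. The latter case includes a least squares coefficient with continuous $F$, when the errors are symmetric, unimodal and independent of the predictors.

The optimal size of a record with influence $z$, and the constant $\kappa$, are then
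$$\frac1{M(z)}\left|\int_\xi^zM\right|\qquad\text{and}\qquad\kappa=\int M\log\frac1M .\tag{8}$$
With $\Lambda=\mathrm{Li}_2(1/2)\approx0.5822$, direct integration gives the following values at $c=0$.

| Law of $\psi$ (centered, standard scale) | $P\lvert\psi\rvert$ | $\kappa$ | $V/V_{\rm IF}$ |
|---|---|---|---|
| Uniform | $1/4$ | $3/8-(\log2)/4$ | 0.651 |
| Logistic | $2\log2$ | $2\Lambda$ | 0.706 |
| Laplace | $1$ | $2\Lambda+\log2-1$ | 0.736 |
| Exponential | $2/e$ | $\Lambda$ | 0.626 |

Reweighting an ordinary Poisson sample cannot reach these values. If one rule is used for all records and the seed is ignored, every estimator has local minimax risk at least $(\int(1-M))^2>\kappa^2$ at $c=0$. Appendix A.2 proves this.

### 4.2 Quantiles

For the $\tau$-quantile with $\tau\le1/2$, the influence is $1_A-\tau$ up to sign and scale, where $P(A)=\tau$.

Place $\xi$ at the lower of the two values. Then $Ty_+(u)=(1-\tau)/u$ for $u>1-\tau$, and isotonic regression gives $w_+=\sqrt{1-\tau}$ there. Between the two values, $K$ is linear with endpoints $\tau\sqrt{1-\tau}$ and $(1-\tau)\sqrt\tau$. Hence, for every $c\le\tau$,
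$$V(c,0)=\tau^2(1-\tau),\qquad V_{\rm IF}(c,0)=4\tau^2(1-\tau)^2 .$$
The optimal design examines a random part of the data and keeps only the records on the rarer side of the quantile.

## 5 Error analysis

We measure a design and an estimator $\theta_n$ by the local minimax risk
$$\mathcal R=\sup_{h,R,L}\ \liminf_{n\to\infty}\ \sup_{t\in[-R,R]^d}E_{Q_t}\min\{L,\ m|\theta_n-\phi(Q_t)|^2\},$$
where $h\in L^2_0$ is bounded and $R,L<\infty$. The proofs are in the appendix.

**Theorem 1.** *Assume (A), and let $c\in[0,1]$ and $\beta\in[0,1)$.*

1. *Every $\beta$-regularized record-wise design of size $m$, with any estimator, has $\mathcal R\ge V(c,\beta)$.*

2. *Let $\beta>0$. The design of Sections 3.1 and 3.4 is $\beta$-regularized, record-wise and of size $m$. There is a matrix $\Gamma$ with trace $V(c,\beta)$ such that, for every bounded $h\in L^2_0$ and bounded sequence $t_n$,*
$$\sqrt m\,(\tilde\theta-\phi(Q_{t_n}))\rightsquigarrow N(0,\Gamma)\quad\text{under }Q_{t_n}.$$
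*In particular, $\mathcal R=V(c,\beta)$. If (H) holds and $P\psi\psi^T$ is nonsingular, the same is true of the plug-in estimator $\phi(\hat{\mathbb P})$.*

3. *For every $q$ allowed in (4), $V(c,\beta)\le P(|\psi|^2/q)$. The inequality is strict if $P(\beta<q<1/c,\ \psi\ne0)>0$.*

Take $t_n=0$ and let $q$ be the optimal choice in (4). Under the hypotheses of [1], with the same size and floor, this gives a strictly smaller limiting variance unless all the probabilities of [1] are clipped.

**Theorem 2.** *Let $d=1$ and let $\psi\in L^2_0$ be nonzero. The infimum in (6) is attained, and*
$$V(0,0)=\kappa^2 .$$
*Moreover, $V(c,0)=\kappa^2$ whenever $c(\|w_+\|_\infty+\|w_-\|_\infty)\le\kappa$ at a minimizer. This holds in particular if $\psi$ takes values in an interval of length $\kappa/c$.*

*If $F$ is continuous and $M$ is log-concave on each side of a median $\xi$, then $\xi$ is a minimizer and (8) holds.*

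## 6 Conclusion

The influence function determines the best sub-sample, but its absolute value is in general not the best measure of size. Random thresholds make discarded records informative, and the resulting variance is optimal among all record-wise designs and all estimators.

For vector targets, and for fractions $c$ beyond the range in Theorem 2, we have the concave program (5) but no closed form. The search in Section 3.4 was chosen to give a general proof. We make no claim about its running time or its behavior in small samples.

## Appendix A: Proofs

We first identify $J$ as a maximal information. We then prove the three parts of Theorem 1 in order, followed by Theorem 2.

### A.1 The information functional

**Lemma 1.**

(a) *$I_\pi(h)=\max_a\{P(\pi|h-a|^2)-|a|^2\}\le P|h|^2$, with the maximum at $a_\pi(h)$. Also, $D_\lambda(h)=\sup_\pi\{I_\pi(h)-\lambda P\pi\}$.*

(b) *$J(h)=\beta P|h|^2+\sup\sum_j\nu_jI_{\pi_j}(h)$, where the supremum is over finite mixtures with $\nu_j\ge0$, $\sum\nu_j\le\rho$ and $\sum\nu_jP\pi_j\le1-\beta$.*

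(c) *$J$ is finite at bounded $h$ and does not increase under conditional expectation. The value (5) depends only on the law of $\psi$, and is unchanged if $h$ is required to be bounded. It is attained at some $h^*\in L^2_0$ with $P\langle\psi,h^*\rangle=J(h^*)=V(c,\beta)$.*

*Proof.* (a) Since $Ph=0$, the expression in braces equals $P|h|^2-P((1-\pi)|h-a|^2)$. This gives the first claim. The second follows by exchanging the suprema over $a$ and $\pi$.

(b) Part (a) gives "$\ge$". For the converse, let $\Phi(s)$ be the supremum with $1-\beta$ replaced by $s\ge0$. It is nonnegative, nondecreasing and concave. If $\Phi(1-\beta)<\infty$, it has a supergradient $\lambda\ge0$ at that point. Applying the supergradient inequality to one rule of mass $\nu\le\rho$ gives
$$\nu\{I_\pi(h)-\lambda P\pi\}\le\Phi(1-\beta)-\lambda(1-\beta).$$
Taking suprema over $\nu$ and $\pi$ proves "$\le$".

(c) By (a), $I_\pi(h)\le4\|h\|_\infty^2P\pi$. Hence $D_\lambda(h)=0$ for large $\lambda$ when $h$ is bounded.

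The definition of $J(h)$ involves only the law of $h$, through expectations of convex functions, so Jensen's inequality applies. Conditioning on $\psi$ shows that $V$ depends only on the law of $\psi$. Conditioning on finer and finer finite partitions of the range of $h$ shows that bounded $h$ suffice.

By (b), $J$ is convex, lower semicontinuous and homogeneous of degree two. The rule $\pi=1$ gives $J(h)\ge P|h|^2$. A maximizer $h^*$ therefore exists by weak compactness. Optimizing over its scalar multiples gives the identities. ∎

To obtain (7), write $J_\beta$ for $J$. The inequalities $1/c-\beta\ge(1-\beta)/c$ and $P|h|^2\le\lambda+D_\lambda(h)$ give $(1-\beta)J_0\le J_\beta\le J_0$. Homogeneity then gives (7).

### A.2 Proof of Theorem 1, part 1

Fix a bounded $h\in L^2_0$ and a box $[-R,R]^d$. All $o(1)$ terms below are uniform over the box, and $E_t$ denotes expectation under $Q_t$.

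Given $\omega$, $S$ and the kept records, the discarded records range over the rectangle $\prod_{i\notin S}C_i$. By Fubini's theorem, the likelihood ratio of the estimator's observations is
$$\mathcal L_t=\prod_{i=1}^n(1+m^{-1/2}\langle t,\eta_i\rangle),\qquad
\eta_i=\begin{cases}h(X_i),&i\in S,\\ P(h1_{C_i})/P(C_i),&i\notin S.\end{cases}$$
This is a positive polynomial in $t$ with bounded coefficients and $P$-mean one. Differentiating its mean twice shows that the trace of the Fisher information is
$$E_t|\nabla\log\mathcal L_t|^2=-E_t\,\Delta\log\mathcal L_t=\frac{1+o(1)}m\sum_iE_t|\eta_i|^2 .$$

Now condition on $\omega$ and on all records except the $i$th. This fixes $C_i$. With $\pi=1-1_{C_i}$, the conditional mean of $|\eta_i|^2$ is at most $(1+o(1))I_\pi(h)$.

If $B_i=1$, then $I_\pi(h)=P|h|^2$. If $B_i=0$, we use
$$I_\pi(h)\le\lambda P\pi+D_\lambda(h),\qquad P\pi\le(1+o(1))Q_t\pi .$$
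The expectations of $(1-B_i)Q_t\pi$ sum to $E_t|S|-\beta m\le(1-\beta+o(1))m$. Summing over $i$ and choosing $\lambda$ nearly optimal yields
$$E_t|\nabla\log\mathcal L_t|^2\le J(h)+o(1).\tag{9}$$

Put $G=P\psi h^T$. By (A), $\sqrt m(\phi(Q_t)-\phi(P))=Gt+o(1)$. Let $\vartheta$ be the projection of $\sqrt m(\theta_n-\phi(P))$ onto the compact convex set $G[-R,R]^d$. If $L$ exceeds the squared diameter of this set, then
$$|\vartheta-Gt|^2\le\min\{L,\ m|\theta_n-\phi(Q_t)|^2\}+o(1).$$

Give $t$ a smooth prior density that vanishes on the boundary of the box and has Fisher information $O(R^{-2})$. Let $\zeta$ be the gradient in $t$ of the joint log density. Integration by parts gives $E\langle\vartheta-Gt,\zeta\rangle=\operatorname{tr}G=P\langle\psi,h\rangle$. Hence
$$E|\vartheta-Gt|^2\ge2P\langle\psi,h\rangle-E|\zeta|^2\ge2P\langle\psi,h\rangle-J(h)-O(R^{-2})-o(1).$$
Let $n\to\infty$, then $R\to\infty$, and apply Lemma 1(c). ∎

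The same argument proves the last claim of Section 4.1. With one rule $\pi$, with $P\pi=m/n\to0$, and with the seed hidden, the observations are i.i.d. Their information is $(1+o(1))(n/m)I_\pi(h)$. For $h=s\operatorname{sign}(\psi-\xi)$ we have $I_\pi(h)\le s^2P\pi/(1-P\pi)$, so (9) holds with $s^2$ in place of $J(h)$. Take $s=P|\psi-\xi|=\int(1-M)$.

### A.3 Proof of Theorem 1, part 2

Write $V=V(c,\beta)$, with $\beta>0$.

**Lemma 2.** *For each $\epsilon>0$, some listed scheme has $\sum\nu_j<\rho$, $Pq_\sigma(\psi)<1$ and $Pv_\sigma(\psi)<V+\epsilon$.*

*Proof.* By Lemma 1(c), we may take the sample space to be $\mathbb R^d$ and $\psi$ to be the identity. Let $\mathcal N$ be the convex set of finite mixtures of rules from $\mathcal C$ with $\sum\nu_j<\rho$ and $\sum\nu_jPp_j<1-\beta$. Put
$$I_\nu(h)=\beta P|h|^2+\sum_j\nu_jI_{p_j}(h).$$
Every rule is an almost everywhere limit of rules in $\mathcal C$. By Lemma 1(a), $I_\pi(h)$ is lower semicontinuous along such limits. Shrinking the masses slightly in Lemma 1(b) therefore gives $\sup_{\mathcal N}I_\nu(h)=J(h)$.

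The function $2P\langle\psi,h\rangle-I_\nu(h)$ is affine in $\nu$. It is concave and weakly upper semicontinuous in $h$, and it is negative outside the weakly compact ball of radius $2\|\psi\|_2/\beta$. For a function with these properties, the minimax theorem [20] allows the infimum over $\nu$ and the maximum over the ball to be exchanged. Thus some $\nu\in\mathcal N$ satisfies
$$\max_h\{2P\langle\psi,h\rangle-I_\nu(h)\}<V+\epsilon .$$

Let $f$ be the maximizer and set $a_j=a_{p_j}(f)$. This defines a scheme $\sigma$. The function $q_\sigma f+\sum\nu_j(1-p_j)a_j$ has mean zero, so the first-order condition says that it equals $\psi$. Hence $f=f_\sigma$, and the maximum equals $I_\nu(f)=Pv_\sigma$.

Since $q_\sigma\ge\beta$, dominated convergence lets us move $\nu_j$ and $a_j$ to nearby rational values. ∎

**Lemma 3.** *$P|g-\psi|^2\to0$ in probability.*

*Proof.* Work with one coordinate. Let $U_0=\ell^{-1/2}\sum_{i\le\ell}\psi(X_i)$ for a fresh block. By (A) and $\ell/r\to0$, we have $U-U_0\to0$ in probability. The denominator of $g_0$, divided by $r$, therefore converges in probability to
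$$c_0=E\chi'(N(0,P\psi^2))>0 .$$

Given $\theta_0$, the numerator multiplied by $\sqrt\ell/r$ has variance $O(\ell/r)$, uniformly in $x$. Its mean is
$$\sqrt\ell\,\{E[\chi(U)\mid X_1=x,\theta_0]-E[\chi(U)\mid\theta_0]\}.\tag{10}$$

For a symmetric statistic $\delta$ of $\ell$ independent variables, Bessel's inequality gives $\ell\operatorname{Var}E[\delta\mid X_1]\le E\delta^2$. Apply this, given $\theta_0$, to $\delta=\chi(U)-\chi(U_0)$. This variable is bounded and tends to zero in probability. We may therefore replace $U$ by $U_0$ in (10), at a cost of $o_P(1)$ in $L^2(P)$.

Let $U_1=\ell^{-1/2}\sum_{i=2}^\ell\psi(X_i)$. The function
$$x\mapsto\sqrt\ell\,E[\chi(U_1+\psi(x)/\sqrt\ell)-\chi(U_1)]$$
is dominated by $|\psi(x)|$ and converges pointwise to $c_0\psi(x)$. Its centered version is (10) with $U_0$ in place of $U$, and converges to $c_0\psi$ in $L^2(P)$.

Thus $g_0\to\psi$ in $L^2(P)$, in probability. Clipping at $\ell\to\infty$ preserves this convergence. ∎

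**Step 1: the selected scheme.** The design is $\beta$-regularized and record-wise by construction.

Under any data distribution $Q$, the largest error among the averages used for selection has expectation at most $2\ell^4/\sqrt r\to0$. Hence
$$E_Q|S|=k+m'E[Qq_\sigma(g)]\le(1+o(1))m$$
uniformly in $Q$.

For a fixed listed scheme, $q_\sigma$ is bounded and continuous, and $v_\sigma$ is continuous with quadratic growth. By Lemma 3, their means at $g$ converge in probability to their means at $\psi$. Each scheme given by Lemma 2 is eventually eligible, and it meets the selection constraint with probability tending to one. The selected scheme therefore satisfies
$$Pq_\sigma(g)\le1+o_P(1),\qquad Pv_\sigma(g)\le V+o_P(1).\tag{11}$$

Since $k=o(m)$, the laws of the pilot under $P$ and under $Q_{t_n}$ are within $o(1)$ in total variation.

**Step 2: the limit of $\bar g$.** Condition on the pilot and consider one later record. For $h\in L^2_0$, let $\eta(h)$ be the conditional mean of $h(X)$ under $P$, given $B$, $W$, $Z$ and the record if it is kept. If $J(h)<\infty$, Lemma 1(a) and (11) give
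$$\frac nmE|\eta(h)|^2=\beta P|h|^2+\sum_j\nu_jI_{p_j\circ g}(h)\le J(h)+o_P(1).\tag{12}$$

By (1),
$$\frac nmE[Y\eta(h^*)^T]=P(gh^{*T})\to\Gamma:=P(\psi h^{*T}),$$
and $\operatorname{tr}\Gamma=V$ by Lemma 1(c). Together with (11) and (12), this gives
$$\frac nmE|Y-\eta(h^*)|^2\le V-2V+V+o_P(1).$$
By Cauchy–Schwarz, $(n/m)EYY^T\to\Gamma$ in probability.

The same limit holds under $Q_{t_n}$, whose density is $1+O(m^{-1/2})$. Moreover, $Q_{t_n}g\to0$ in probability and $|Y|\le\ell^3=o(\sqrt m)$. The Lindeberg theorem, applied given the pilot, yields
$$\sqrt m(\bar g-Q_{t_n}g)\rightsquigarrow N(0,\Gamma)\quad\text{under }Q_{t_n}.\tag{13}$$

**Step 3: the estimator (2).** The records defining $\mathbb P^\circ$ form an i.i.d. sample, independent of the pilot, of size $(\beta+o_P(1))m$. By (A) and Lemma 3,
$$\tilde\theta-\phi(P)=\mathbb P^\circ(\psi-g)+\bar g+o_P(m^{-1/2})=\bar g-Pg+o_P(m^{-1/2}).\tag{14}$$

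The estimators use only the pilot, the variables $B_i,W_i,Z_i$ and the kept records. Given the pilot, the likelihood ratio of these observations has second moment at most
$$\exp\{|t_n|^2(n/m)E|\eta(h)|^2\}.$$
By (12), this is bounded on an event of probability tending to one. Cauchy–Schwarz then gives contiguity, so (14) also holds under $Q_{t_n}$.

Finally, (A) and Lemma 3 give
$$\phi(Q_{t_n})-\phi(P)=Q_{t_n}g-Pg+o_P(m^{-1/2}).$$
Subtracting this from (14) and using (13) proves the claim for $\tilde\theta$.

**Step 4: the plug-in estimator.** By the contiguity argument of Step 3, it suffices to prove the final expansion in (14) for $\phi(\hat{\mathbb P})$ under $P$. Let
$$\mathbb H=\frac1{m'}\sum_{i>k}\frac{Z_i\,\delta_{X_i}}{q_\sigma(g(X_i))},\qquad\text{so that }\bar{\mathbb P}=\frac{\mathbb H}{\mathbb H1}.$$
For a function $e$ determined by the pilot, $\mathbb He$ has conditional mean $Pe$ and variance at most $P|e|^2/(\beta m')$. Hence $(\bar{\mathbb P}-P)e=O_P(m^{-1/2}\|e\|_2)$.

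The matrix inverted in (3) therefore converges to the nonsingular matrix $P[\psi\psi^T/(1+|\psi|)]$, and $\gamma=O_P(m^{-1/2})$. With probability tending to one, $\hat{\mathbb P}g=\bar g$. Also, $|(\hat{\mathbb P}-\bar{\mathbb P})e|\le2|\gamma|\,\bar{\mathbb P}|e|$. Taking $e=\psi-g$ gives
$$\hat{\mathbb P}\psi=\bar g-Pg+o_P(m^{-1/2}).\tag{15}$$

It remains to linearize $\phi$. Center the functions in $\mathcal F$, and let $\mathcal F_\delta$ be the set of their differences with $L^2$ norm below $\delta$. Expectations of suprema are outer expectations. We use three facts about a centered Donsker class [21, Corollaries 2.3.12–2.3.13 and Example 2.10.10]:

- It is totally bounded in $L^2(P)$ and has an integrable envelope $F_0$.
- Its empirical measures satisfy $\lim_{\delta\to0}\limsup_jE\sqrt j\|\mathbb P_j-P\|_{\mathcal F_\delta}=0$.
- Its product with a fixed bounded function is Donsker.

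The measure $\mathbb H$ is the conditional expectation of $(\beta m')^{-1}\sum_{i>k}B_i\delta_{X_i}$ given the data and the $Z_i$. That sum is a rescaled i.i.d. sample of binomial size. Jensen's inequality and the three facts therefore give, with $b_0=\psi/(1+|\psi|)$,
$$\lim_{\delta\to0}\limsup_nE\sqrt m\|\mathbb H\|_{\mathcal F_\delta}=0,\qquad E\sup_{f\in\mathcal F}|(\mathbb H-P)(fb_0)|\to0 .$$

Next, $\mathbb H(F_0|b-b_0|)=o_P(1)$, because its conditional mean tends to zero in probability. Since $|P(fb_0)|\le\delta$ on $\mathcal F_\delta$, it follows that
$$\sup_{f\in\mathcal F_\delta}|\mathbb H(fb)|\le\delta+o_P(1).$$
Together with (3) and $\gamma=O_P(m^{-1/2})$, these bounds show that $\sqrt m(\hat{\mathbb P}-P)$ is asymptotically equicontinuous. Its marginals are bounded in probability.

Every subsequence thus has a further subsequence converging weakly to a tight process with uniformly continuous paths [21, Theorems 1.3.9 and 1.5.7, Addendum 1.5.8]. Condition (H) and the extended continuous mapping theorem [21, Theorem 1.11.1] now give
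$$\phi(\hat{\mathbb P})-\phi(P)=\hat{\mathbb P}\psi+o_P(m^{-1/2}).$$
With (15), this completes the proof. ∎

### A.4 Proof of Theorem 1, part 3

We may assume $P(|\psi|^2/q)<\infty$. We first show that
$$J(h)\ge P(q|h|^2)+\delta\,|P(1_Ah)|^2\tag{16}$$
for the sets $A$ and constants $\delta>0$ specified below.

If $c>0$, put $\pi=(q-\beta)/\rho$ and take $A\subset\{\epsilon\le\pi\le1-\epsilon\}$. In Lemma 1(b), give mass $\rho/2$ to each of the rules $\pi\pm\epsilon1_A$. Every rule satisfies $I_\pi(h)\ge P(\pi|h|^2)+|P(\pi h)|^2$. The parallelogram law then gives (16) with $\delta=\rho\epsilon^2$.

If $c=0$, take $A\subset\{q\ge\beta+\epsilon\}$. The condition $D_\lambda(h)=0$ implies $|h|^2\le\lambda$ and $I_{1_A}(h)\le\lambda P(A)$. Therefore
$$P((q-\beta-\epsilon1_A)|h|^2)+\epsilon I_{1_A}(h)\le(1-\beta)\lambda,$$
which gives (16) with $\delta=\epsilon$.

Completing the square gives
$$2P\langle\psi,h\rangle-J(h)\le P(|\psi|^2/q)-P(q|h-\psi/q|^2)-\delta|P(1_Ah)|^2 .$$
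The choice $A=\emptyset$ proves the weak inequality. Under the stated condition, we can choose $\epsilon$ and $A$ with $P(1_A\psi/q)\ne0$. Since $q$ is bounded below on $A$, the sum of the two subtracted terms is then bounded away from zero, uniformly in $h$. ∎

### A.5 Proof of Theorem 2

By Lemma 1(c), we may work on $(0,1)$ with Lebesgue measure and take $\psi=y$. Write $I_A$ for $I_{1_A}$, and $|A|$ for the measure of $A$.

**Step 1: two identities.** Differentiation in $u$ verifies that
$$\int_0^u(Tf)^2=\int_0^uf^2-\frac1u\Big(\int_0^uf\Big)^2 .$$
For $f\in L^2$ and $h\in L^2_0$, it follows that
$$I_{(u,1)}(h)=\int_u^1(Th)^2,\qquad\int fh=\int Tf\,Th,\qquad\|Tf\|_2\le\|f\|_2 .\tag{17}$$

Call a function $e$ *admissible* if $\int_u^1e^2\le1-u$ for all $u$. Then $\int we^2\le\int w$ for every nondecreasing $w\ge0$.

Let $s=Ty_\pm\ge0$ and $w=w_\pm$. Consider a maximal interval on which the convex minorant lies strictly below $\int_0^us^2$. On it, $w$ is constant. The integrals of $s^2$ and $w^2$ over the interval agree, and $\int s^2\le\int w^2$ over each of its terminal subintervals. Outside these intervals, $s=w$ almost everywhere. Hence $s/w$ is admissible, and Cauchy–Schwarz gives
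$$\int w=\int s^2/w=\max_{e\text{ admissible}}\int se .\tag{18}$$
By (17) and (18), $K$ is jointly Lipschitz in $\xi$ and $y\in L^2$.

**Step 2: the upper bound.** Fix $\xi$ and let $K=K(\xi)$, which is positive because $y$ is not constant. For $h\in L^2_0$ put $\check h(u)=-h(1-u)$, so that $\int yh=\int y_+h+\int y_-\check h$. By (17), (18) and the arithmetic–geometric mean inequality,
$$2\int yh\le K^2+\frac1K\int\{w_+(Th)^2+w_-(T\check h)^2\}.$$

The last term is the information of the threshold mixture in Section 3.2. Writing $w_\pm$ as mixtures of indicators of intervals $(u,1)$, Lemma 1(a) bounds it by
$$\lambda+\frac{\|w_+\|_\infty+\|w_-\|_\infty}{K}\,D_\lambda(h).$$
Thus $V(c,0)\le K^2$ if $c=0$ or $c(\|w_+\|_\infty+\|w_-\|_\infty)\le K$.

**Step 3: the lower bound.** Let
$$\mathcal H=\{h\in L^2_0:D_1(h)=0\},\qquad\kappa_0=\sup_{h\in\mathcal H}\int yh .$$
Members of $\mathcal H$ satisfy $|h|\le1$ and $J(h)\le1$. By scaling, $V(c,0)\ge\kappa_0^2$. In view of Step 2, it suffices to find $\xi$ with $K(\xi)\le\kappa_0$.

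Suppose first that $y$ is constant on the cells of a dyadic partition. The set $\mathcal H$ is preserved by averaging over cells and by rearrangement. So $\kappa_0$ is attained at a nondecreasing $h$ that is constant on cells. For such functions, membership in $\mathcal H$ amounts to the finitely many convex constraints $I_A(h)\le|A|$, where $A$ is a nonempty union of cells. All of them hold strictly at $h=0$.

Write $a_A=a_{1_A}(h)$. The Karush–Kuhn–Tucker conditions give multipliers $\nu_A\ge0$, supported on the active constraints, such that
$$y=\sum_A\nu_A\{a_A+1_A(h-a_A)\}.\tag{19}$$
Integrating against $h$ gives $\kappa_0=\sum\nu_AI_A(h)=\sum\nu_A|A|$.

We next identify the active sets. The function
$$\Psi(a)=\int((h-a)^2-1)_+-a^2$$
is nonpositive. If $A$ is active, Lemma 1(a) shows that $\Psi(a_A)=0$, and that $A$ agrees with $\{|h-a_A|>1\}$ outside $\{|h-a_A|=1\}$. The last set is null. Otherwise the derivative of $\Psi$ would jump upward at a maximum.

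Since $|h|\le1$ and $|a_A|\le1$, an active set is of one of two kinds:

- an *upper* set $\{h>1+a_A\}$, which is an interval $(u,1)$ on which $h>0$;
- a *lower* set $\{h<a_A-1\}$, which is an interval $(0,u)$ on which $h<0$.

Upper and lower sets are disjoint. Also, since $h$ has mean zero and constant sign on $A$,
$$|A|=I_A(h)\le\int h^2\le\int|h|\le2(1-|A|),$$
so $|A|\le2/3$.

Put $\xi=\sum\nu_Aa_A$. By (19) and disjointness,
$$y_+=\sum_{A\text{ upper}}\nu_A1_A(h-a_A).$$
For an upper set, $T\{1_A(h-a_A)\}=1_A\,Th$. Hence $Ty_+=q\,Th$, where $q=\sum_{A\text{ upper}}\nu_A1_A$ is nondecreasing. The function $Th$ is admissible by (17). Therefore (18) and Cauchy–Schwarz give
$$\int w_+\le\int q=\sum_{A\text{ upper}}\nu_A|A| .$$
The same argument applies to the lower sets, so $K(\xi)\le\kappa_0$. Each of $\{y>\xi\}$ and $\{y<\xi\}$ has measure at most $2/3$, which gives $|\xi|\le\sqrt3\,\|y\|_2$.

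For general $y$, apply this to its dyadic averages, which converge to $y$ in $L^2$. The centers are bounded, so a subsequence converges. Both $K$ and $\kappa_0$ are continuous under this limit. Hence $K(\xi)\le\kappa_0$ for some $\xi$.

The function $K$ is constant on each side of the convex hull of the support of $\psi$, so a minimizer can be taken in that hull. There, $\|w_\pm\|_\infty\le\|y_\pm\|_\infty$, and these two bounds sum to the length of the hull. This proves the claim for bounded $\psi$.

**Step 4: the closed form.** Let $F$ be continuous with median $\xi$. For $u>1/2$ and $z=y(u)$, Fubini's theorem gives
$$Ty_+(u)=\frac1u\int_\xi^zF=\int_0^{z-\xi}\frac{F(z-v)}{F(z)}\,dv .$$
This is nondecreasing in $z$ by log-concavity. Hence $w_+=Ty_+$, and integrating over $u$ gives
$$\int w_+=\int_\xi^\infty F\log\frac1F .$$
The same calculation for the lower tail gives the sizes in (8), and $K(\xi)=\int M\log(1/M)$.

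For the matching lower bound, let $h(u)=1+\log u$ for $u>1/2$, and $h(u)=-h(1-u)$ for $u<1/2$. Then $|h|\le1$. On $(1/2,1)$ we have $h>0$ and $Th=1$.

For $|a|\le1$, the set $A=\{|h-a|>1\}$ is an interval $(u,1)$ with $u\ge1/2$, or the mirror image of one. With $\Psi$ formed from this $h$, (17) gives $\Psi(a)\le I_A(h)-|A|=0$. Every rule has $|a_\pi(h)|\le1$, so
$$I_\pi(h)-\int\pi\le\Psi(a_\pi(h))\le0 .$$
Thus $h\in\mathcal H$, and
$$\kappa\ge\int yh=\int_{\mathbb R}\int_{F(z)}^1h(u)\,du\,dz=\int M\log\frac1M=K(\xi).\qquad∎$$
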